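# Upper and Conditional Lower Bounds on the r-Flip Neighborhood Search for the MAX SAT at a Random Solution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yagiura and Ibaraki bounded the expected time to search the 2 and 3-flip neighborhoods of MAX SAT when the instance is arbitrary and the current solution is uniformly random. We ask how large the radius $r$ can be in this model. Fix a bound $l$ on the clause length and an $\varepsilon>0$. We give an algorithm that, for all but an $\varepsilon$ fraction of the solutions, finds a better solution within $r$ flips or proves that none exists. It uses $(2r)^{O(3^r)}(n+m)$ arithmetic operations for $n$ variables and $m$ clauses, however often a variable appears. The lower bounds assume that approximating the shortest independent vectors of a $\nu$-dimensional lattice within a factor $\nu^3$ takes exponential time in the worst case. Under this assumption, for each fixed $l\ge3$, the base 3 cannot be lowered, and the largest radius that can be searched in polynomial time with probability 0.99 is $(1+o(1))\log_3\log m$. Under the same assumption, the expected time is $m^{\Omega(r/\log r)}$ for large fixed $r$, even if $l=3$.

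**Keywords:** MAX SAT, local search, neighborhood, average-case complexity, lower bound.

## 1 Introduction

An instance of MAX SAT consists of 0-1 variables indexed by $N=\{1,\dots,n\}$ and $m$ clauses with nonnegative weights. The value $f(v)$ of a solution $v\in\{0,1\}^n$ is the total weight of the clauses it satisfies. Let every clause have at most $l$ literals, and let every variable appear in at most $t$ clauses. The *r-flip neighborhood* $NB_r(v)$ is the Hamming ball of radius $r$ around $v$. To *search* it means to find a $v'\in NB_r(v)$ with $f(v')>f(v)$, or to report correctly that there is none. This is the work done in one round of local search.

Yagiura and Ibaraki [17] studied this task for an arbitrary instance and a uniformly random $v$. They obtained expected one-round times of $O(n+m)$ for $r=2$ and $O(m+t^2n)$ for $r=3$. Two questions follow. How far can $r$ be increased, and is the growing power of $t$ necessary?

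Later work treats these questions for a worst-case $v$. Chicano, Whitley and Sutton [5] achieve constant time per move when $r$, $l$ and $t$ are constants. Szeider [16] showed that the search is fixed-parameter tractable in $r$ if $l$ and $t$ are bounded, and W[1]-hard for $l=2$ and unbounded $t$. Garvardt et al. [9] excluded time $F(r)m^{o(r)}$ for every function $F$, under the exponential time hypothesis and again for $l=2$. These lower bounds need a specially chosen $v$, and they do not carry over to the model of [17]. Indeed, we will see that for $l=2$ every radius can be searched in linear time at most solutions.

In this paper, we first give an algorithm that has no dependence on $t$. For fixed $l$ and $\varepsilon>0$, it uses

$$(2r)^{O(3^r)}(n+m)$$

arithmetic operations, never gives a wrong answer, and gives up on at most an $\varepsilon$ fraction of the solutions of any instance (Theorem 3.1). This bound is linear for fixed $r$, and it is $m^{1+o(1)}$ as long as $r\le\log_3\log m-\log\log\log m$.

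We then prove two lower bounds. Both assume that a worst-case lattice approximation problem needs exponential time (Assumption 4.1).

- For fixed $l\ge3$, $\eta>0$ and $c$, no algorithm with time $m^c$ attains success probability $2^{2-l}+\eta$ for all radii up to $\log_3\log m+C\log\log\log m$, where $C$ is a suitable constant. In particular, time $2^{O(b^r)}m^{O(1)}$ is impossible for $b<3$, whereas our algorithm attains it for every $b>3$ (Theorem 4.1).
- The exceptional solutions cannot be handled cheaply. For large fixed $r$ and $l=3$, the expected time of any algorithm that is always correct is $m^{\Omega(r/\log r)}$ (Theorem 4.2). Thus an expected bound $O(m+t^an)$ like those of [17] needs $a=\Omega(r/\log r)$, if initialization is included.

As in [17], the probabilities refer to a uniformly random solution. We make no claim about the solutions met later in a run of local search.

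The quantity $\log_3\log$ first appeared in the work of Bandeira, Ferber and Kwan [2] on the Littlewood–Offord problem. They showed that about $\log_3\log n$ flips are typically needed to bring a linear form with $n$ nonzero coefficients from a random point to a given value, and that this many suffice for a suitable form. We adapt their construction in Subsection 4.1, and the count in Subsection 3.5 parallels their recursion. Their results concern distances and not computation. Our algorithm must also handle a nonlinear $f$, for which the influential variables change with the current solution. The passage to lattices follows Brakerski, Stephens-Davidowitz and Vaikuntanathan [4], who used it for average-case $k$-SUM.

## 2 Preliminaries

Logarithms have base 2 unless another base is shown, and we assume $n\le lm$. Let $v\updownarrow S$ be $v$ with the variables in $S$ flipped. For $S\ne\emptyset$, put

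$$g(v,S)=\sum_{S'\subseteq S}(-1)^{|S|-|S'|}f(v\updownarrow S').$$

These are the quantities kept in memory in [17]. By Möbius inversion,

$$f(v\updownarrow T)-f(v)=\sum_{\emptyset\ne S\subseteq T}g(v,S).\tag{1}$$

Moreover, $g(v,S)=0$ unless all variables of $S$ occur in a common clause.

We regard functions on $\{0,1\}^n$ as multilinear polynomials, so that $f$ has degree at most $l$. Let $D_jh=h|_{x_j=1}-h|_{x_j=0}$, and let $D_S$ be the product of the $D_j$ for $j\in S$. Then $|g(v,S)|=|D_Sf(v)|$. Probabilities and norms on a cube refer to the uniform distribution. We write $\tilde O(F)$ for a quantity bounded by $c(\log 2J)^cF$, where $J$ is the parameter in use and $c$ depends only on quantities declared fixed.

We use three known facts.

**(F1)** (Kane [11].) If $h$ is a polynomial of fixed degree on $\{0,1\}^J$ and $G$ is the indicator of $h>0$, then
$$\sum_{j=1}^J\Pr\big(G(x)\ne G(x\updownarrow\{j\})\big)=\tilde O(\sqrt J).$$

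**(F2)** (Hypercontractivity [13, Chapter 9].) If $h$ has degree at most $l$ and $\kappa\ge2$, then $\|h\|_\kappa\le(\kappa-1)^{l/2}\|h\|_2$. With the Paley–Zygmund inequality, the case $\kappa=4$ gives $\Pr(|h|\ge\|h\|_2/2)\ge9^{-l}/2$.

**(F3)** (Block substitution, as in [6].) Let $Z_1,\dots,Z_J\subseteq N$ be disjoint, and let $x'\in\{0,1\}^n$ and $b\in\{0,1\}^J$ be independent and uniform. Then $x=x'\updownarrow\bigcup_{b_k=1}Z_k$ is uniform. For fixed $x'$, any $h(x)$ is a polynomial in $b$ of degree at most $\deg h$, and flipping $b_k$ flips $Z_k$.

## 3 Neighborhood Search in Linear Time for Fixed Radius

Throughout this section, $l$ is fixed. We first show that most local optima share a bounded number of objective values, so the value $\theta$ to be exceeded can be treated as fixed. We then analyze a search that branches only on those terms of (1) that are large compared with the gap to $\theta$.

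### 3.1 Objective Values of Local Optima

Call $v$ *1-optimal* if no single flip improves it.

**Lemma 3.1** *(a) Suppose that a polynomial $h$ of degree $d$, $1\le d\le l$, has $J$ monomials of degree $d$ on disjoint sets of variables. Then the fraction of its 1-optimal points is $\tilde O(J^{-1/2})$.*

*(b) For every $\varepsilon>0$ there is a $K=K(l,\varepsilon)$ such that every instance has a set $\Theta$ of at most $K$ numbers with*
$$\Pr(v\text{ is 1-optimal and }f(v)\notin\Theta)\le\varepsilon/2.$$

**Proof:** (a) Let the sets be $S_1,\dots,S_J$, and choose $j_i\in S_i$. Let $G_i(x)$ indicate that flipping $j_i$ increases $h$. Let $E_i$ be the operator that averages over the variables in $S_i$, and put $\Pi_i=\mathrm{id}-E_i$.

Fixing the variables outside $S_i$ does not change the coefficient of the monomial on $S_i$. The restricted function therefore depends on $j_i$, and $E_iG_i\ge2^{-l}$ everywhere. Hence $X=\sum_i\Pi_iG_i$ is at most $-2^{-l}J$ at every 1-optimal point.

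The $\Pi_i$ are commuting orthogonal projections, so

$$E(X^2)=\sum_{i,k}\langle\Pi_kG_i,\Pi_iG_k\rangle\le\sum_{i,k}\|\Pi_kG_i\|_2^2 .$$

Here $\|\Pi_kG_i\|_2^2=\frac12\Pr(G_i(x)\ne G_i(x\updownarrow Z_k))$, where $Z_k$ is a uniform subset of $S_k$. By (F1) and (F3), the sum over $k$ is $\tilde O(\sqrt J)$. Thus $E(X^2)=\tilde O(J^{3/2})$, and Markov's inequality gives (a).

(b) Choose $J$ so that the bound in (a) is at most $\varepsilon/2$. We reduce the degree as in [15]. If the current polynomial is constant or satisfies the hypothesis of (a), stop. Otherwise, take a maximal disjoint family of its monomials of top degree, and branch on the values of their variables. There are fewer than $lJ$ such variables, and the degree drops in every branch.

This divides the cube into at most $K=2^{l^2J}$ subcubes. Let $\Theta$ consist of the values of $f$ on those subcubes where it is constant, and apply (a) on the others. □

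### 3.2 Relative Changes of a Polynomial

Call an index $j$ *$\gamma$-sensitive* for $h$ at $x$ if $|D_jh(x)|>\gamma|h(x)|$. The next lemma is a discrete relative of the strong anticoncentration estimate in [11].

**Lemma 3.2** *Fix $d$ and $\alpha>0$. Let $h$ have degree at most $d$ on $\{0,1\}^J$, and let $0<\gamma\le1$. The fraction of points with at least $\alpha J$ $\gamma$-sensitive indices is $\tilde O(1/(\gamma\sqrt J))$.*

**Proof:** We use induction on $d$, for all $\alpha$ at once. For $d=0$ no index is sensitive. We may assume $\alpha J\ge2$.

At a point $x$ as in the statement, there are at least $\alpha^2J^2/4$ ordered pairs $(k,j)$, $k\ne j$, such that $k$ is $\gamma$-sensitive and $|D_jh(x)|\ge|D_kh(x)|$. We claim that each such pair is of one of the following types.

1. The index $j$ is $(\gamma/4)$-sensitive for $D_kh$ at $x$.
2. For some $\beta\in\frac12\mathbb Z$ with $|\beta|\le2/\gamma$, the polynomial $h-\beta D_kh$ has strictly opposite signs at $x$ and $x\updownarrow\{j\}$.

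Suppose that the pair is not of type 1. Let $\rho$ and $\rho'$ be the values of $h/D_kh$ at $x$ and $x\updownarrow\{j\}$. Then $|\rho|<1/\gamma$, and $\rho'=(\rho+e)/(1+e')$ with $|e|\ge1$ and $|e'|\le\gamma/4$. Therefore

$$|\rho'-\rho|=\frac{|e-\rho e'|}{1+e'}\ge\frac35 .$$

Some $\beta\in\frac12\mathbb Z$ with $|\beta-\rho|\le\frac12$ thus lies strictly between $\rho$ and $\rho'$. Since $D_kh$ keeps its sign, the pair is of type 2.

By (F1), the expected number of pairs of type 2 is $\tilde O(J^{3/2}/\gamma)$. So there are $\alpha^2J^2/8$ or more of them only with probability $\tilde O(1/(\gamma\sqrt J))$.

If there are at least $\alpha^2J^2/8$ pairs of type 1, then at least $\alpha^2J/16$ indices $k$ are each the first entry of at least $\alpha^2J/16$ of them. By the induction hypothesis for $D_kh$, a given $k$ has this property with probability $\tilde O(1/(\gamma\sqrt J))$. Markov's inequality completes the proof. □

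### 3.3 Cores

In this subsection, we attach to each solution a small family of flips that is closed under reversal. The family is used only in the analysis.

For $W\subseteq N$, let $V(x,W)$ be the variance of $f$ on the subcube $\{x\updownarrow Z\mid Z\subseteq W\}$. Taking expectations over this subcube, put

$$H(x,W)=\{j\in W\mid E((D_jf/2)^2)>V(x,W)/10\}.$$

The Fourier expansion on the subcube gives $\sum_{j\in W}E((D_jf/2)^2)\le lV(x,W)$, so $|H(x,W)|\le10l$. We also have

$$V(x,W\setminus\{j\})\ge\tfrac25V(x,W)\qquad\text{for }j\in W\setminus H(x,W).\tag{2}$$

To see this, write $f=f_0+(2x_j-1)f_1$ with $f_0$ and $f_1$ independent of $x_j$, and let $V=V(x,W)$. Then $V=\mathrm{Var}(f_0)+E(f_1^2)$ and $E(f_1^2)\le V/10$. Hence the standard deviation of $f_0\pm f_1$ is at least $\sqrt{0.9V}-\sqrt{0.1V}=\sqrt{0.4V}$.

Let $R\subseteq N$ contain each index independently with probability $1/J$. Note that

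$$\Pr(R\cup U=W)=J^{|U|}\Pr(R=W)\qquad\text{for }U\subseteq W.\tag{3}$$

Call $U$ a *$J$-core* at $x$ if $1\le|U|\le l$ and

$$\Pr\big(U\subseteq H(x,R\cup U)\big)\ge2^{-l-2}.$$

Put $a=10l\cdot2^{l+2}$. We count the cores through the sets $R\cup U$, in the manner of Park and Pham [14].

**Lemma 3.3** *At every $x$ there are at most $(aJ)^s$ $J$-cores of size $s$. A set $U$ is a $J$-core at $x$ if and only if it is a $J$-core at $x\updownarrow U$.*

**Proof:** By (3),

$$\sum_{|U|=s}\Pr\big(U\subseteq H(x,R\cup U)\big)=J^s\,E\binom{|H(x,R)|}{s}\le(10lJ)^s,$$

which gives the first assertion. The second holds because $x$ and $x\updownarrow U$ lie in the same subcube with free variables $R\cup U$. □

### 3.4 Significant Sets Usually Contain Cores

Let a number $\theta$ and a radius $r$ be given. If $f(x)\le\theta$, call $S$ *significant* at $x$ if

$$g(x,S)>(\theta-f(x))/r^l .$$

A significant set has at most $l$ elements. Call $x$ *$J$-bad* if $f(x)\le\theta$ and some significant set at $x$ contains no $J$-core at $x$.

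**Lemma 3.4** *For every $\theta$, the fraction of $J$-bad points is $\tilde O(r^l/\sqrt J)$.*

**Proof:** Put
$$\kappa=\lceil(l+1)\log2J\rceil,\qquad\Gamma=2^{l+1}\kappa^{l/2},\qquad\gamma=1/(2^l\Gamma r^l).$$
We consider three cases for $x$.

*Case 1* (for some $S$ with $1\le|S|\le l$, the inequality $|g(x,S)|>\Gamma\sqrt{V(x,R\cup S)}$ has probability more than $1/4$): Fix a subcube with free variables $W$ and variance $V$. If $V=0$, then $D_Sf$ vanishes on it for all nonempty $S\subseteq W$. Otherwise, put $\mu_S=E((D_Sf)^2)/(4^lV)$. In terms of Fourier coefficients on the subcube, $E((D_Sf)^2)=4^{|S|}\sum_{T\supseteq S}\hat f(T)^2$. Hence $\mu_S\le1$ and $\sum_{\emptyset\neq S\subseteq W}\mu_S\le2^l$. By (F2) and Markov's inequality, on this subcube,

$$\Pr\big(|D_Sf|>\Gamma\sqrt V\big)\le2^{-\kappa}\mu_S^{\kappa/2}\le2^{-\kappa}\mu_S .$$

Together with (3), this gives

$$\sum_{1\le|S|\le l}\Pr_{x,R}\Big(|g(x,S)|>\Gamma\sqrt{V(x,R\cup S)}\Big)\le J^l2^{l-\kappa}\le2^l/J .$$

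So Case 1 holds for at most a $2^{l+2}/J$ fraction of the points.

*Case 2* (the inequality $\sqrt{V(x,R)}>\gamma|f(x)-\theta|$ has probability more than $1/2$): Let $h=f-\theta$. Assign each variable independently to one of $J$ classes, uniformly at random, so that each class is distributed as $R$. Let $Z_k$ be a uniform subset of the $k$th class.

On a subcube through $x$, the norm $\|h-h(x)\|_2$ is at least the standard deviation of $f$. Therefore, by (F2), each $k$ satisfies

$$|h(x\updownarrow Z_k)-h(x)|>\tfrac\gamma2|h(x)|\tag{4}$$

with probability at least $2\alpha$, where $\alpha=9^{-l}/8$. It follows that, with probability at least $\alpha$, (4) holds for at least $\alpha J$ indices $k$.

On the other hand, for fixed $Z_1,\dots,Z_J$ and uniform $x$, this event has probability $\tilde O(1/(\gamma\sqrt J))$ by (F3) and Lemma 3.2. So Case 2 holds for an $\tilde O(r^l/\sqrt J)$ fraction of the points.

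*Case 3* (neither of the above): We show that $x$ is not $J$-bad. Let $f(x)\le\theta$, and let $S$ be significant. With probability at least $1/4$,

$$\sqrt{V(x,R\cup S)}\ge g(x,S)/\Gamma>2^l\gamma(\theta-f(x))\ge2^l\sqrt{V(x,R)} .\tag{5}$$

For such an $R$, start with $U=S$. As long as $U$ has an element outside $H(x,R\cup U)$, delete that element from $U$. Each deletion either leaves $R\cup U$ unchanged or, by (2), keeps at least $2/5$ of the variance. By (5), the process cannot end with $U=\emptyset$.

It therefore ends with a nonempty $U\subseteq S$ such that $U\subseteq H(x,R\cup U)$. As $S$ has at most $2^l$ subsets, one of them has this property with probability at least $2^{-l-2}$, and it is a $J$-core. □

### 3.5 The Algorithm and Its Analysis

Let $P=P_0r^{l+1}$, where $P_0$ is a large integer constant chosen below. Put

$$J_i=P^{\,3^{i+1}-1},\qquad B_i=l(aJ_i)^l .$$

The exponents are chosen so that

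$$J_0J_1\cdots J_{i-1}/\sqrt{J_i}=P^{-i-1}.\tag{6}$$

In the following procedure, $i$ counts the flips used so far.

**Algorithm SEARCH$(x,i)$**

1. If $f(x)>\theta$, output $x$ and halt the whole computation.
2. Let $\mathcal S$ be the family of significant sets at $x$ of size at most $r-i$.
3. While $\mathcal S\ne\emptyset$, but at most $B_i$ times, do the following.
   - Choose any $S\in\mathcal S$.
   - For each nonempty $U\subseteq S$, call SEARCH$(x\updownarrow U,\,i+|U|)$. If the call returns "closed", delete from $\mathcal S$ all sets containing $U$.
4. Return "closed" if $\mathcal S=\emptyset$, and "open" otherwise.

**Lemma 3.5** *Any solution output by* SEARCH$(v,0)$ *belongs to $NB_r(v)$. If the call returns "closed", then no solution in $NB_r(v)$ has value above $\theta$. For every $\varepsilon'>0$ there is a $P_0=P_0(l,\varepsilon')$ such that, for every instance, $r$ and $\theta$, the call returns "open" for at most an $\varepsilon'$ fraction of the solutions $v$.*

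**Proof:** The first assertion holds because every call has $i\le r$ and $x\in NB_i(v)$.

Next we show, by downward induction on $i$, that if SEARCH$(x,i)$ returns "closed", then $f\le\theta$ on $NB_{r-i}(x)$. Suppose that $f(x\updownarrow T)>\theta\ge f(x)$ with $|T|\le r-i$. The sum (1) has at most $r^l$ nonzero terms, so $T$ contains a significant set. That set was deleted, so the call for some nonempty $U\subseteq T$ returned "closed". This contradicts the induction hypothesis, since $x\updownarrow T\in NB_{r-i-|U|}(x\updownarrow U)$.

For the last assertion, draw an arc from $(x,i)$ to $(x\updownarrow U,i+|U|)$ whenever $U$ is a $J_i$-core at $x$ and $i+|U|\le r$. Call $v$ *safe* if no pair $(x,i)$ with $i<r$ and $x$ $J_i$-bad is reachable from $(v,0)$.

Let $v$ be safe. We show by downward induction on $i$ that no call on a reachable pair returns "open". For $i=r$, the family $\mathcal S$ is empty. For $i<r$, each set in $\mathcal S$ contains a $J_i$-core $U$. When the set is chosen, the call for $U$ either halts the computation or returns "closed". In the latter case, no remaining member of $\mathcal S$ contains $U$. Each iteration thus uses up a new core. There are at most $B_i$ cores by Lemma 3.3, so $\mathcal S$ is emptied.

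To count the unsafe solutions, we follow the arcs backward. By the symmetry in Lemma 3.3, a pair $(x,i)$ has at most $(aJ_{i-s})^s$ predecessors with second coordinate $i-s$. The $J_j$ increase with $j$, and $i$ has at most $2^i$ compositions. Hence $(x,i)$ is reachable from at most $(2a)^iJ_0\cdots J_{i-1}$ pairs $(v,0)$.

By Lemma 3.4 and (6), there is a constant $c=c(l)$ such that the fraction of unsafe solutions is at most

$$\sum_{i<r}\frac{(2a)^i\,c\,r^l(\log2J_i)^c}{P^{i+1}}\le\frac{c\,r^l(3\log2P)^c}{P}\sum_{i\ge0}\Big(\frac{2a3^c}{P}\Big)^i .$$

Since $r^l\le P^{l/(l+1)}$, this tends to 0 as $P_0\to\infty$, uniformly in $r$. □

We can now state the upper bound.

**Theorem 3.1** *Fix $l$ and $\varepsilon>0$. There is a deterministic algorithm that, given an instance with clause length at most $l$, a solution $v$ and a radius $r$, uses $(2r)^{O(3^r)}(n+m)$ arithmetic operations and either searches $NB_r(v)$ or gives up. For every instance and every $r$, it gives up on at most an $\varepsilon$ fraction of the solutions. The bound is $m^{1+o(1)}$ if $r\le\log_3\log m-\log\log\log m$.*

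**Proof:** First test the $n$ single flips. If $v$ is 1-optimal, run SEARCH$(v,0)$ with $\theta=f(v)$, and give up if it returns "open". Choose $P_0$ for $\varepsilon'=\varepsilon/(2K)$, where $K$ is from Lemma 3.1(b). That lemma, together with Lemma 3.5 applied to each $\theta\in\Theta$, bounds the probability of giving up by $\varepsilon/2+K\varepsilon'=\varepsilon$.

The variable sets of the clauses have at most $2^lm$ subsets in total. Equal subsets can be identified once, by radix sort, in $O(n+m)$ time. After that, $f(x)$ and all nonzero $g(x,S)$ are obtained in $O(n+m)$ operations by adding the contributions of the clauses. So each call, together with the deletions that follow it, costs $O(n+m)$ apart from its recursive calls. The number of calls is at most

$$\prod_{i<r}(1+2^lB_i)=P^{O(3^r)}=(2r)^{O(3^r)} .$$

In the stated range of $r$, we have $3^r\log2r=o(\log m)$. □

**Note:** For $l=2$, time $O(n+m)$ suffices for every $r$, with a constant that depends only on $\varepsilon$. Choose $J$ so that the bound in Lemma 3.1(a) is at most $\varepsilon$, and find a maximal disjoint family of quadratic monomials of $f$. If it has at least $J$ members, a single flip improves all but an $\varepsilon$ fraction of the solutions. Otherwise, try every set of at most $r$ flips among its fewer than $2J$ variables. The function of the remaining variables is linear, and its best flips are found by linear-time selection. Hence the condition $l\ge3$ in Theorem 4.1 below is necessary.

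## 4 Lower Bounds

For a lattice $\Lambda\subseteq\mathbb Z^\nu$ of rank $\nu$, let $\lambda$ be the least number such that $\Lambda$ has $\nu$ linearly independent vectors of length at most $\lambda$. Given a basis, the problem *approximate SIVP* asks for $\nu$ linearly independent lattice vectors of length at most $\nu^3\lambda$.

**Assumption 4.1** *There is a $\delta>0$ such that no randomized algorithm solves approximate SIVP on every lattice, with probability at least $2/3$, in time $2^{\delta\nu}$ times a polynomial in the input length.*

We construct instances in which an improving move solves a random congruence. A congruence is an equation with an unknown quotient, so we first need a way to set that quotient by a few flips from a random solution.

### 4.1 Linear Forms Adjustable by Few Flips

Let $p$ be a large integer, and let $A(z)$ be an affine form with integer coefficients in 0-1 variables. Call $z$ *$h$-flexible* if every integer in $[-p,p]$ equals $A(z\updownarrow S)$ for some $S$ with $|S|\le h$. Part (a) of the next lemma is a variant of the construction in [2, Section 3].

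**Lemma 4.1** *For all large $p$, a form of each of the following kinds can be constructed in time polynomial in $p$. It has at most $p^4$ variables, and its coefficients and constant term are at most $p^8$ in absolute value.*

*(a) For any fixed $\varepsilon>0$, a form for which at least a $1-\varepsilon$ fraction of the points are $h$-flexible, where $h=\lceil\log_3\log p\rceil+h_0$ and $h_0$ depends only on $\varepsilon$.*

*(b) A form for which at least a $1/(2p^3)$ fraction of the points are 1-flexible.*

**Proof:** (a) Let $s=\lceil\log_3\log p\rceil$. For $0\le i\le s$, put $e_i=3^i+i$ and $d_i=2^{e_s-e_i}$. Then $d_s=1$ and $d_0\ge p$. Let $M\ge2$ and $K\ge3$ be integer constants. The variables are arranged in levels.

- Level 0 has $2K$ variables with coefficient $d_0$.
- For $1\le i\le s$ and $1\le j\le d_{i-1}/d_i$, level $i$ has a group of $Me_i$ variables with coefficient $jd_i$.

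Let $X$ be the contribution of levels $1,\dots,s$, and let the constant term of $A$ be $-\lfloor E(X)\rfloor-Kd_0$. The size bounds follow from $2^{e_s}\le2^sp^3$.

Since $e_i-3e_{i-1}=3-2i$ and $e_i\le2\cdot3^i$, we have

$$\mathrm{Var}(X)\le\frac14\sum_{i=1}^sMe_i\frac{d_{i-1}^3}{d_i}=8Md_0^2\sum_{i=1}^se_i4^{-i}\le48Md_0^2 .$$

The probability that some group has no variable equal to 0 is at most $\sum_{i\ge1}2^{e_i}2^{-Me_i}\le2^{2-M}$. Choose $M$ large, and then $K$ large. By Chebyshev's inequality, with probability at least $1-\varepsilon$ every group has a variable equal to 0 and $|X-E(X)|\le(K-2)d_0$.

Take such a point and an integer $c$ with $|c|\le p$. Then $c+\lfloor E(X)\rfloor+Kd_0-X$ lies in $[0,2Kd_0]$. Write it as $\sum_{i=0}^sj_id_i$, with $0\le j_0\le2K$ and $0\le j_i<d_{i-1}/d_i$ for $i\ge1$. Set exactly $j_0$ variables of level 0 to 1. For each $i\ge1$ with $j_i\ne0$, flip a variable from 0 to 1 in the group of level $i$ with coefficient $j_id_i$. This makes $A=c$ with at most $s+2K$ flips.

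(b) Let $A=\sum_{j=1}^pj\sum_{i=1}^p(z_{ji}-z'_{ji})$. It is the difference of two independent copies of a random variable with at most $p^3$ values, so $\Pr(A=0)\ge p^{-3}$. Except with probability $p2^{1-p}$, each group $z_{j1},\dots,z_{jp}$ contains both a 0 and a 1. A point with both properties is 1-flexible. □

### 4.2 Construction of the Instances

Fix $l\ge3$. Let $\nu$ be large, and let $3\le r\le\nu$ and $1\le k\le r$. Put

$$Q=r^{6\nu},\qquad p=k\,r^{\lceil12\nu/k\rceil},\tag{7}$$

so that $\binom pk\ge(p/k)^k\ge Q^2$.

A *pool* is a vector $u\in\{0,\dots,Q-1\}^p$. A *relation* for $u$ and $\tau\in\mathbb Z_Q$ is a vector $\xi\in\{0,\pm1\}^p$ with at most $r-1$ nonzero entries such that

$$\tau+\sum_j\xi_ju_j\equiv0\pmod Q.$$

Call $u$ *good* if, for uniform $\tau$ and $x\in\{0,1\}^p$, with probability at least $1-Q^{-1/2}$ there is a set $S$ of size $k$ with

$$\tau+\sum_{j\in S}(1-2x_j)u_j\equiv0\pmod Q.\tag{8}$$

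If $u$ is also uniform, the events (8) for different $S$ are pairwise independent, and each has probability $1/Q$. By Chebyshev's inequality, they all fail with probability at most $1/Q$. Hence a uniform pool is good with probability at least $1-Q^{-1/2}$.

Let a pool $u$, an offset $u_0\in\{0,\dots,Q-1\}$ and a form $A$ from Lemma 4.1 be given. Define

$$L(x,z)=\sum_{j=1}^pu_jx_j-u_0+QA(z),\qquad f(y,x,z)=y_1\cdots y_{l-2}\big(1-2L(x,z)^2\big).\tag{9}$$

Up to an additive constant, this $f$ is the objective function of a MAX SAT instance with clause length at most $l$. Indeed, a monomial $x_1\cdots x_s$ with negative coefficient is represented by the clause $\{\bar x_1,\dots,\bar x_s\}$. One with positive coefficient is represented by the $s$ clauses $\{\bar x_1,\dots,\bar x_{i-1},x_i\}$, because

$$x_1\cdots x_s=1-\sum_{i=1}^sx_1\cdots x_{i-1}(1-x_i).$$

Each clause receives the absolute value of the coefficient as its weight. There are $O(p^8)$ clauses, and we add clauses of weight 0 to make $m=p^9$. The weights are integers of size $O(Q^2p^{16})=O(p^{r+16})$, so they are at most $m^r$.

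**Lemma 4.2** *Let $u$ be good and $\tau$ uniform. Draw $v=(y,x,z)$ independently of $\tau$, with $x$ uniform, and put $u_0=(\sum_ju_jx_j-\tau)\bmod Q$. Then the instance (9) is independent of $v$.*

*Moreover, the following holds outside an event of probability at most $Q^{-1/2}$. If $y\ne(1,\dots,1)$, $z$ is $h$-flexible and $r\ge k+h+l-2$, then $NB_r(v)$ contains a better solution, and $x'-x$ is a relation for every better solution $(y',x',z')\in NB_r(v)$.*

**Proof:** For each $v$, the offset $u_0$ is uniform. This proves the independence.

If $y\ne(1,\dots,1)$, then $f(v)=0$. The better solutions are then exactly those with $y'=(1,\dots,1)$ and $L(x',z')=0$. Such a solution in $NB_r(v)$ spends at least one flip on $y$, and reducing $L(x',z')=0$ modulo $Q$ shows that $x'-x$ is a relation.

Outside the exceptional event, some $S$ of size $k$ satisfies (8). For $x'=x\updownarrow S$, we have $\sum_ju_jx'_j-u_0=cQ$ with $0\le c\le p$. At most $h$ further flips make $A=-c$, and at most $l-2$ make $y'=(1,\dots,1)$. □

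### 4.3 From Relations to Short Lattice Vectors

The argument of this subsection is essentially known. As in [4], it combines the elimination method of Blum, Kalai and Wasserman [3] with Ajtai's reduction [1, 12] for a cyclic group [7]. We give a proof for the parameters we need.

We use one fact from [12, Lemmas 3.3 and 4.1]. Let $e\in\mathbb R^\nu$ have density proportional to $\rho(e)=\exp(-\pi\|e\|^2/\sigma^2)$, where $\sigma\ge\sqrt\nu\lambda$. Then $e\bmod\Lambda$ is within statistical distance $2^{-\nu}$ of uniform.

**Lemma 4.3** *Fix $\eta>0$. Let $\nu$ be large, and let $p\le2^{\nu/2}$ in (7). Suppose that a procedure runs in time $T$ and, for every good pool, finds a relation with probability at least $\eta$ when $\tau$ is uniform. Then approximate SIVP in dimension $\nu$ can be solved with probability at least $2/3$ in time $pT$ times a polynomial in the input length.*

**Proof:** Put $s=\lfloor\log_r\nu\rfloor$ and $q=r^{6s}$. Then $r^s\le\nu$, $q\ge\nu^3$ and $Q^s=q^\nu$. Let $M=\lceil(4/\eta)^s\rceil p\nu$, which is $p\nu^{O(1)}$.

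*Step 1.* Given independent uniform $a_1,\dots,a_M\in\mathbb Z_{q^\nu}$, we find, with probability $1-o(1)$, an integer vector $\zeta\ne0$ with

$$\|\zeta\|_1\le\nu,\qquad\sum_i\zeta_ia_i=0 .\tag{10}$$

At stage $i$ we hold a list of independent uniform multiples of $Q^i$ in $\mathbb Z_{Q^s}$. Each is a known integer combination of the inputs. The coefficient vectors are linearly independent and have $\ell_1$-norm at most $r^i$. At stage 0, the list is the input.

The *digit* of a list element is its quotient by $Q^i$, taken modulo $Q$. Use the digits of the first $p$ elements as the pool. For every other element, run the procedure with its digit as $\tau$. If a relation is found, add the corresponding signed pool elements to that element, and put the sum in the next list.

The new coefficient vectors are linearly independent and have norm at most $r^{i+1}$. Condition on the pool elements, the digits and the coins of the procedure. The higher digits of the other elements remain independent and uniform, so the new list consists of independent uniform multiples of $Q^{i+1}$.

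The pool is good except with probability $Q^{-1/2}$, and given the pool the runs succeed independently. By Chernoff's bound, with probability $1-o(1)$ each of the $s$ stages keeps at least an $\eta/4$ fraction of the list. Any element of the last list gives (10).

*Step 2.* Let the columns of a matrix $B$ be $\nu$ linearly independent vectors of $\Lambda$. Suppose that the longest has length $\ell>\nu^3\lambda$, and let $H$ be the span of the others. We find, with probability at least $1/2-o(1)$, a vector of $\Lambda\setminus H$ of length at most $\ell/2$.

Let $w=(q^{-1},q^{-2},\dots,q^{-\nu})$ and $G=\mathbb Z^\nu+\mathbb Zw$, so that $G/\mathbb Z^\nu\cong\mathbb Z_{q^\nu}$. The fractional parts of $w,qw,\dots,q^{\nu-1}w$ form a triangular basis of $G$ with diagonal entries $1/q$. Hence $[0,1/q)^\nu$ is a fundamental domain of $G$.

Put $\sigma=\ell/(4\nu^2)$, which is at least $\sqrt\nu\lambda$. Independently for $i=1,\dots,M$, draw a representative $b_i$ of a uniform element of $\Lambda/B\mathbb Z^\nu$ and a Gaussian $e_i$ as above. Write

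$$B^{-1}(b_i+e_i)=g_i+\phi_i,\qquad g_i\in G,\quad\phi_i\in[0,1/q)^\nu ,$$

and let $a_i$ be the class of $g_i$ in $G/\mathbb Z^\nu$. Only $b_i$ and $g_i$ are needed in the computation, so polynomially many bits of precision suffice.

Each $b_i+e_i$ is within distance $2^{-\nu}$ of uniform modulo $B\mathbb Z^\nu$, and so each $a_i$ is within this distance of uniform. Since $M2^{-\nu}=o(1)$, Step 1 gives (10) with probability $1-o(1)$. Then $\sum_i\zeta_ig_i\in\mathbb Z^\nu$, and

$$b=\sum_i\zeta_i(Bg_i-b_i)=\sum_i\zeta_i(e_i-B\phi_i)$$

belongs to $\Lambda$. The Gaussian tail bound gives $\|e_i\|\le\sigma\sqrt\nu$ for all $i$, except with probability $M2^{-\nu}$. In that case,

$$\|b\|\le\nu(\sigma\sqrt\nu+\nu\ell/q)\le\ell/2 .$$

Now condition on the coins and on all the classes $b_i+e_i\bmod B\mathbb Z^\nu$. This determines $\zeta$ and the $\phi_i$. The $e_i$ remain independent, and each is distributed on a coset of $\Lambda$ with weights proportional to $\rho$. Choose $i$ with $\zeta_i\ne0$, and condition also on all $e_j$ with $j\ne i$. The values of $e_i$ that give $b\in H$ lie in one translate of $H$.

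Take $b'\in\Lambda\setminus H$ with $\|b'\|\le\lambda$. As $e$ ranges over those values, the points $e\pm b'$ are all distinct and lie outside that translate. Furthermore,

$$\rho(e+b')+\rho(e-b')\ge2\exp(-\pi\lambda^2/\sigma^2)\rho(e)\ge\rho(e).$$

Thus $b\in H$ has conditional probability at most $1/2$, as required.

Finally, start from the given basis and repeat Step 2. Whenever it produces a lattice vector outside $H$ of length at most $\ell/2$, replace the longest column by it. Each replacement at least halves the product of the column lengths, which is always at least 1. Polynomially many trials therefore reach $\ell\le\nu^3\lambda$ with probability at least $2/3$. □

### 4.4 The Largest Searchable Radius

Running times in the two theorems below include any preprocessing. Success probabilities are taken over a uniform $v$ and the coins of the algorithm.

**Theorem 4.1** *Suppose that Assumption 4.1 holds, and fix $l\ge3$ and $\eta>0$. Consider algorithms that search $NB_r(v)$ with probability at least $2^{2-l}+\eta$ on every instance with clause length at most $l$ and integer weights at most $m^r$.*

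*(a) For every $c\ge1$ there is a $C$ such that no such algorithm handles all radii*
$$r\le\log_3\log m+C\log\log\log m$$
*in time $O(m^c)$.*

*(b) If $1\le b<3$, no such algorithm handles all radii in time $2^{O(b^r)}m^{O(1)}$.*

**Proof:** (a) Suppose that there is such an algorithm for a large constant $C$. Use the form of Lemma 4.1(a) with $\varepsilon=\eta/4$. Given $\nu$, put

$$k=\lceil(C-1)\log\log\nu\rceil,\qquad r=k+\lceil\log_3\nu\rceil+h_0+l-2 .$$

Then $\log r=(1+o(1))\log\log\nu$, and (7) gives

$$\log p=(12+o(1))\,\nu/(C-1).$$

For $C>25$ and large $\nu$, it follows that $p\le2^{\nu/2}$ and $r\ge k+h+l-2$. Since $\log m=9\log p=\Theta(\nu)$, the radius $r$ lies in the stated range.

Given a good pool and a uniform $\tau$, draw $v$ uniformly, build the instance of Lemma 4.2, and run the algorithm. The instance is independent of $v$, so the search succeeds with probability at least $2^{2-l}+\eta$. The event $y=(1,\dots,1)$ has probability $2^{2-l}$. Hence we obtain a relation with probability at least

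$$\eta-\eta/4-Q^{-1/2}\ge\eta/2 .$$

This takes time $p^{O(c)}$. By Lemma 4.3, approximate SIVP is solved in time $2^{O(c\nu/C)}$ times a polynomial. For large $C$, this contradicts Assumption 4.1.

(b) For every constant $C$, we have $b^r=o(\log m)$ throughout the range in (a). There the running time would be $O(m^c)$ with $c$ independent of $C$, contrary to (a). □

### 4.5 Expected Time for Fixed Radius

In this subsection, we turn to the measure used in [17]. A polynomially small fraction of hard solutions is now enough, so the $\log_3\log m$ additional flips are not needed.

**Theorem 4.2** *Under Assumption 4.1, there is a $\gamma>0$ such that the following holds for every sufficiently large fixed $r$. No algorithm that always searches $NB_r(v)$ correctly has expected time $O(m^{\gamma r/\log r})$, for uniform $v$, on every instance with $l=3$ and integer weights at most $m^r$.*

**Proof:** Let $\gamma=\delta/200$, and suppose that the expected time is at most $T_0=O(m^{\gamma r/\log r})$. Take $k=r-2$ and the form of Lemma 4.1(b). As $\nu\to\infty$,

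$$\log p=(12+o(1))\,\nu\log r/(r-2),$$

so $p\le2^{\nu/2}$ if $r$ is large.

Let $\mathcal E$ be the event that $y_1=0$ and $z$ is 1-flexible. It has probability at least $1/(4p^3)$, does not involve $x$, and can be tested in time polynomial in $p$. With $p^4$ trials we obtain, with probability $1-o(1)$, a solution $v$ that is uniform on $\mathcal E$.

Build the instance of Lemma 4.2, and run the algorithm for at most $8p^3T_0$ steps. On every instance, its expected time conditional on $\mathcal E$ is at most $4p^3T_0$, so it finishes with probability at least $1/2$. By Lemma 4.2, for every good pool we obtain a relation with probability at least $1/3$.

Lemma 4.3 now solves approximate SIVP in time $p^{O(1)+9\gamma r/\log r}$ times a polynomial. The logarithm of the first factor is

$$\Big(108\gamma\frac r{r-2}+O\Big(\frac{\log r}r\Big)+o(1)\Big)\nu ,$$

which is less than $\delta\nu$ for large $r$. This contradicts Assumption 4.1. □

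### 4.6 Remarks on Assumption 4.1

Assumption 4.1 is a worst-case statement about classical algorithms, of the kind also used in [4]. To our knowledge, the fastest algorithms for any fixed polynomial approximation factor still take exponential time; see [8] for recent progress on the exponents. We do not know whether the exponential time hypothesis implies the same lower bounds. The reductions use the fact that a search returns an improving move, so they give no lower bound for merely deciding local optimality.

## 5 Conclusion

We studied the $r$-flip neighborhood of an arbitrary MAX SAT instance at a uniformly random solution. For fixed clause length and fixed failure probability, it can be searched with $(2r)^{O(3^r)}(n+m)$ operations, independently of $t$. Under Assumption 4.1 and for $l\ge3$, the base 3 is optimal, and polynomial-time search with probability 0.99 ends at radius $(1+o(1))\log_3\log m$. Under the same assumption, the exponent of the expected time must grow almost linearly with $r$.

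Two cases remain open. The upper bound is proved only for fixed $l$, whereas the expected bounds of [17] allow long clauses. The lower bound on the expected time does not cover $l=2$.
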